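\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\DB}{\mathfrak{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\LK}{\mathcal{L}_{\K}}
\newcommand{\LC}{\mathcal{L}^{\mathrm{cc}}_{\K}}
\newcommand{\mCA}{\mathrm{m}\mathsf{CA}}
\newcommand{\Cons}{\mathsf{Cons}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\nSupp}{\overline{\mathrm{Supp}}}
\newcommand{\Conn}{\mathsf{Conn}}
\newcommand{\Comp}{\mathsf{Comp}}
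\newcommand{\qcycle}{q_{\mathrm{cycle}}}

\title{Rewriting Consistent Answers on Annotated Data\\ Beyond Acyclic Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a database annotated with semiring values, the consistent answer to a query is the minimum of its values over all repairs. We consider self-join-free conjunctive queries with one key per relation. For naturally ordered positive semirings, Kolaitis, Pardal, Virtema, and Wijsen proved that this minimum is rewritable in a first-order logic exactly when the attack graph of the query is acyclic. They left open whether it is tractable when the attack graph has cycles, none of them strong. We settle this case. After adding two operators on connected components to their logic, we prove that a rewriting exists if and only if the attack graph has no strong cycle. No complexity assumption is needed. Both characterizations hold for every commutative semiring ordered by a meet-semilattice in which zero is least and both operations distribute over meets, so neither positivity nor a total order is required. For the bag semiring, and for the tropical, Viterbi, and fuzzy semirings with rational annotations, it follows that consistent answers are computable in logarithmic space whenever there is no strong cycle; the remaining queries were known to be $\mathsf{NP}$-hard. Under the same condition, the greatest lower bounds of COUNT queries, and of SUM queries over non-negative rationals, are computable in polynomial time.
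\end{abstract}

\section{Introduction and summary of results}

A database that violates its key constraints can be repaired by keeping one fact from each group of facts with the same key. Following Arenas, Bertossi, and Chomicki \cite{ABC}, one asks what a query returns regardless of how these choices are made. For a Boolean query $q$, let $\Cons(q)$ be the problem of deciding whether $q$ holds in all repairs. Throughout this paper, queries are self-join-free and conjunctive, and each relation has one key. Koutris and Wijsen \cite{KW17,KW21} classified these queries by their \emph{attack graph}, whose cycles are either \emph{weak} or \emph{strong}. The problem $\Cons(q)$ is first-order definable if there is no cycle, $\mathsf{L}$-complete if there are cycles and all are weak, and $\mathsf{coNP}$-complete otherwise.

In many applications, facts carry multiplicities, costs, or confidence scores. The semiring framework of Green, Karvounarakis, and Tannen \cite{GKT} treats such annotations uniformly. Kolaitis, Pardal, Virtema, and Wijsen \cite{KPVW} defined the consistent answer $\mCA_\K(q)$ over a naturally ordered positive semiring $\K$ as the least value of $q$ on a repair. They introduced a first-order logic $\LK$ with a minimization quantifier, and their main theorem says that $\mCA_\K(q)$ is $\LK$-rewritable if and only if the attack graph of $q$ is acyclic. Hardness for strong cycles carries over from the Boolean case. The middle case of the trichotomy is the first open problem listed in \cite{KPVW}. Amezian El Khalfioui and Wijsen \cite{AW24} had earlier obtained rewritings for the greatest lower bounds of aggregation queries with acyclic attack graphs, and they too left polynomial-time computability open.

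The query $\qcycle=\exists x\exists y\,(R(x;y)\wedge S(y;x))$, in which key positions precede the semicolon, shows what is missing from $\LK$. Its attack graph is a weak cycle. In Section~\ref{sec:cycle} we associate an edge-weighted graph with a database $\DB$ and find that
\[
\mCA_\K(\qcycle,\DB)=\sum_{T}\ \min_{e\text{ an edge of }T} w(e),
\]
where $T$ ranges over certain connected components of that graph. Accordingly, we define a logic $\LC$ that extends $\LK$ by a test for undirected connectivity and by an operator that adds up the minima of the components of a definable graph.

Our main result, Theorem~\ref{thm:main}, is that \emph{$\mCA_\K(q)$ is $\LC$-rewritable if and only if the attack graph of $q$ has no strong cycle}. It holds for all \emph{meet semirings}, that is, commutative semirings with a partial order in which $0$ is least, binary greatest lower bounds exist, and both operations distribute over them. This class contains all semirings considered in \cite{KPVW}, as well as bounded distributive lattices and some semirings with zero divisors. For an acyclic attack graph our construction stays within $\LK$, so the main theorem of \cite{KPVW} also extends to meet semirings. In Section~\ref{sec:logspace} we deduce that, without strong cycles, consistent answers are computable in logarithmic space over the bag semiring, and over the tropical, Viterbi, and fuzzy semirings with rational annotations. We also answer the question of \cite{AW24} for COUNT and for SUM over non-negative rationals.

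The proof eliminates one terminal strongly connected component of the attack graph at a time, in the manner of variable elimination for sum-product queries \cite{FAQ}. The matches of such a component have a special property: two of them that use a common key cannot occur in the same repair. Families of this kind are called \emph{extremal} in work on the Lov\'asz local lemma \cite{Shearer,KS,GJL}. We use their structure to interchange a minimum with a sum. We also show that a bounded number of facts, joined by undirected paths, certifies that a connected extremal family of bounded-size matches can be avoided.

The closest earlier arguments concern the Boolean case. Koutris and Wijsen \cite{KW21} remove ``garbage sets'' and dissolve cycles in symmetric stratified Datalog with an order-based minimum operator. Our avoidable components play the part of their garbage sets, and our factors with functional dependencies adapt their consistent atoms. Figueira, Padmanabha, Segoufin, and Sirangelo \cite{FPSS} use mutually determining atoms and single-fact exchanges to analyze a fixpoint algorithm; both ideas reappear below. They also prove unconditionally that their algorithm fails on the $\mathsf{coNP}$-hard self-join-free queries. Our inexpressibility proof uses the encoding of the hardness proof in \cite{KW17}. The construction of the rewriting, on the other hand, does not invoke any earlier tractability result.

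\section{Preliminaries}

\paragraph{Semirings.}
All semirings $\K=(K,+,\times,0,1)$ are commutative and satisfy $0\neq1$.

\begin{definition}
A \emph{meet semiring} is a semiring with a partial order $\le$ such that $0$ is the least element, any two elements $a,b$ have a greatest lower bound $\min(a,b)$, and, for all $a,b,c$,
\[
c+\min(a,b)=\min(c+a,c+b),\qquad c\times\min(a,b)=\min(c\times a,c\times b).
\]
\end{definition}

We write $\min$ for the greatest lower bound of any non-empty finite set, even if it does not belong to the set. The two identities make $+$ and $\times$ monotone. Since $0$ is least, dropping terms from a sum cannot increase it. By induction, for non-empty finite sets $B,B_1,\dots,B_m\subseteq K$,
\begin{equation}\label{eq:distr}
\min_{(a_1,\dots,a_m)\in B_1\times\dots\times B_m}\ \sum_{i}a_i=\sum_i\min B_i,
\qquad \min_{a\in B}\,(c\times a)=c\times\min B .
\end{equation}

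In \cite{KPVW}, a semiring is \emph{naturally ordered} if the relation $\exists c\,(a+c=b)$ is a total order, and \emph{positive} if sums and products of non-zero elements are non-zero. In the natural order, $0$ is least and both operations are monotone. For a total order, monotonicity implies the two identities, so every naturally ordered semiring is a meet semiring. This covers the Boolean semiring, the bag semiring $\mathbb N$, the tropical semiring $([0,\infty],\min,+,\infty,0)$, whose order is the reverse of the numerical one, the Viterbi semiring $([0,1],\max,\times,0,1)$, and the fuzzy semiring $([0,1],\max,\min,0,1)$. Further meet semirings are the \L ukasiewicz semiring, which has zero divisors, all bounded distributive lattices with $0\ne1$, and products such as $\mathbb N\times\mathbb N$ with the componentwise order.

\paragraph{$\K$-databases.}
A \emph{$\K$-database} $\DB$ gives an annotation $R^\DB(\vec a)\in K$ to each expression $R(\vec a)$, where $R$ is a relation symbol and $\vec a$ is a tuple of data values. The expressions with a non-zero annotation are the \emph{facts} of $\DB$, and there are finitely many. The \emph{active domain} $D$ is the set of values occurring in facts. As in \cite{KPVW}, we assume $D\neq\emptyset$. Assignments and valuations map variables into $D$.

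\paragraph{Conjunctive queries.}
A self-join-free conjunctive query (sjfCQ) has the form $q=\exists\vec y\,(F_1\wedge\dots\wedge F_n)$, where the atoms $F_i$ have distinct relation symbols and each variable of $\vec y$ occurs in some atom. Given an assignment $\alpha$ to the free variables, the value $q(\DB,\alpha)$ is the sum, over all valuations of $\vec y$, of the product of the annotations of the $n$ instantiated atoms. Free variables behave as constants. Thus $\var(F)$ denotes the set of \emph{bound} variables of an atom $F$, and $\key(F)$ the set of those that occur in key positions. When $\alpha$ is fixed and $\theta$ is a valuation of bound variables, $\theta(F)$ is the instantiation of $F$ by $\alpha$ and $\theta$.

A set of valuations satisfies a functional dependency $U\to U'$ if any two of them that agree on $U$ agree on $U'$. The closure $\cl_\Lambda(U)$ under a set $\Lambda$ of dependencies is the least superset of $U$ that contains the right side of a dependency in $\Lambda$ whenever it contains the left side. If a set of valuations satisfies $\Lambda$, it satisfies $U\to\cl_\Lambda(U)$.

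\section{Repairs, consistent answers, and attack graphs}

A \emph{block} of $\DB$ is a maximal set of facts with the same relation symbol and the same values in the key positions. A \emph{repair} consists of one fact from each block, with its annotation unchanged.

\begin{definition}
The \emph{consistent answer} to $q$ on $\DB,\alpha$ is $\mCA_\K(q,\DB,\alpha)=\min_r q(r,\alpha)$, where $r$ ranges over the repairs of $\DB$. A \emph{rewriting} of $\mCA_\K(q)$ is a formula whose value on every $\DB,\alpha$ is $\mCA_\K(q,\DB,\alpha)$.
\end{definition}

For naturally ordered positive semirings, this is the definition of \cite{KPVW}. The use of greatest lower bounds for partial orders follows the certain annotations of Feng, Huber, Glavic, and Kennedy \cite{FHGK}.

We use attack graphs in the form given in \cite{KW17}. For an atom $F$, let $\Sigma_F=\{\key(F)\to\var(F)\}$. For a set $P$ of atoms, $\Sigma_P$ and $\var(P)$ denote the corresponding unions. We identify $q$ with its set of atoms.

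\begin{definition}\label{def:attack}
For an atom $F$ of $q$, let $F^+=\cl_{\Sigma_{q\setminus\{F\}}}(\key(F))$. Let $\Att(F)$ be the least set that includes $\var(F)\setminus F^+$ and that includes $\var(H)\setminus F^+$ for every $H\in q$ with $\var(H)\cap\Att(F)\ne\emptyset$. The \emph{attack graph} has an edge from $F$ to another atom $G$ if $\var(G)\cap\Att(F)\neq\emptyset$; we then say that $F$ \emph{attacks} $G$. The edge is \emph{weak} if $\key(G)\subseteq\cl_{\Sigma_q}(\key(F))$, and \emph{strong} otherwise. A cycle is \emph{strong} if it has a strong edge, and \emph{weak} otherwise.
\end{definition}

If $\var(H)$ meets $\Att(F)$, then there is a sequence $F=H_0,\dots,H_m=H$ in which consecutive members share a variable of $\Att(F)$. We call it a \emph{witness}. For lower bounds we use the following results.

\begin{theorem}[Koutris and Wijsen \cite{KW17}]\label{thm:KW}
Let $q$ be a closed sjfCQ, possibly with constants, with one key per relation.
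\begin{enumerate}
\item If the attack graph of $q$ has a cycle, then $\Cons(q)$ is $\mathsf L$-hard under first-order reductions and is not first-order definable.
\item If it has a strong cycle, then it has a strong cycle of length two, and $\Cons(q)$ is $\mathsf{coNP}$-complete.
\end{enumerate}
\end{theorem}

\section{Query rewriting with connected components}

We first treat $\qcycle$ and introduce the logic that it suggests. Section~\ref{sec:extremal} develops the combinatorial tools, and Section~\ref{sec:main} proves the main theorem.

\subsection{Rewriting the consistent answers of the cycle query}\label{sec:cycle}

Form a graph whose vertices are the blocks of $\DB$. Whenever $R(a,b)$ and $S(b,a)$ are both facts, join their blocks by an edge $e$ of weight $w(e)=R^\DB(a,b)\times S^\DB(b,a)$. Call a fact \emph{spare} if it gives rise to no edge. In a repair, each vertex picks an incident edge or a spare fact, and the value of $\qcycle$ is the sum of the weights of the edges picked by both endpoints.

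Call a component \emph{tight} if it is a tree and has no spare fact. A tight component has more vertices than edges, so some edge is picked twice. Any one edge can be made the only such edge by directing all vertices towards it. Every other component contains a cycle or a spare fact. There we orient the cycle, or pick the spare fact, and direct the remaining vertices towards it along shortest paths; no edge is then picked twice. By \eqref{eq:distr},
\begin{equation}\label{eq:cycle}
\mCA_\K(\qcycle,\DB)=\sum_{T\text{ tight}}\ \min_{e\text{ an edge of }T}w(e).
\end{equation}

\subsection{A logic with operators on components}\label{sec:logic}

The formulas of the logic $\LK$ of \cite{KPVW} are generated by
\[
\varphi::=R(\vec x)\mid x=y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\nabla x\,\varphi\mid\nSupp(\varphi).
\]
An atom evaluates to its annotation and an equality to $0$ or $1$. The connectives $\wedge,\vee$ denote $\times,+$. The quantifiers $\exists,\nabla$ denote the sum and the minimum over $D$. Finally, $\nSupp(\varphi)$ is $1$ if $\varphi$ is $0$, and is $0$ otherwise. We write $\Supp(\varphi)$ for $\nSupp(\nSupp(\varphi))$.

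\begin{definition}
The logic $\LC$ has the formation rules of $\LK$ and two more. Let $\varepsilon,\varphi$ be formulas, and let $\vec x,\vec y$ be disjoint tuples of $m\ge1$ distinct variables. Given $\DB,\alpha$, let $G_\varepsilon$ be the undirected graph on $D^m$ that joins $\vec a$ and $\vec b$ whenever $\varepsilon(\DB,\alpha(\vec a/\vec x,\vec b/\vec y))\neq0$.
\begin{enumerate}
\item For $m$-tuples $\vec u,\vec v$ of variables, $[\Conn_{\vec x,\vec y}\,\varepsilon](\vec u,\vec v)$ has value $1$ if $\alpha(\vec u)$ and $\alpha(\vec v)$ lie in the same component of $G_\varepsilon$, and value $0$ otherwise.
\item $\Comp_{\vec x,\vec y}(\varepsilon;\varphi)$, where no variable of $\vec y$ is free in $\varphi$, has value
\[
\sum_{C\text{ a component of }G_\varepsilon}\ \min_{\vec a\in C}\varphi(\DB,\alpha(\vec a/\vec x)).
\]
\end{enumerate}
\end{definition}

The operator $\Conn$ is Immerman's symmetric transitive closure \cite{Imm}. The logic has no access to an order on data values.

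A \emph{test} is a formula whose value is always $0$ or $1$. On tests, $\wedge$, $\nSupp$, and $\nabla$ act as conjunction, negation, and universal quantification. Hence every first-order condition built from statements of the form $\varphi\neq0$ is expressed by a test, and in $\LC$ such a condition may also use connectivity.

We also need a guarded minimum, which we define essentially as in \cite{KPVW}. For a test $\gamma(\vec y)$, let
\[
\nabla_\gamma\vec y.\,\varphi\ :=\ \Supp(\exists\vec y\,\gamma)\wedge\nabla\vec y\,\bigl(\varphi\vee(\nSupp(\gamma)\wedge\exists\vec y\,\varphi)\bigr).
\]
Its value is $0$ if no tuple satisfies $\gamma$. Otherwise it is the minimum of $\varphi$ over the tuples satisfying $\gamma$, since every other tuple contributes an upper bound on all values of $\varphi$. Quantification over an empty tuple is understood to have no effect.

\begin{proposition}\label{prop:flat}
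Let $\K$ be a meet semiring and $\varphi\in\LC$. There is a formula $\psi$ of ordinary first-order logic with $\Conn$ such that, on databases with all annotations in $\{0,1\}$, the value of $\varphi$ is non-zero exactly when $\psi$ holds. If $\varphi\in\LK$, then $\psi$ is first-order.
\end{proposition}

\begin{proof}
On these databases every formula takes values in the chain $0<1\le1+1\le\cdots$, which is closed under $+$, $\times$, and $\min$. In this chain a sum is non-zero exactly when some term is, and a product or minimum is non-zero exactly when all terms are. So we translate $\nabla$ to $\forall$ and $\nSupp$ to $\neg$, and we translate $\Comp(\varepsilon;\varphi)$ to the statement that, for some tuple, all tuples connected to it satisfy the translation of $\varphi$.
\end{proof}

\subsection{Extremal systems and their components}\label{sec:extremal}

In this subsection, \emph{blocks} are finitely many disjoint non-empty finite sets, and their elements are \emph{facts}. A set of facts \emph{touches} a block if it meets it, and is \emph{consistent} if it has at most one fact from each block. A \emph{selection} has exactly one fact from each block.

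A \emph{system} is a finite set $\E$ of \emph{events}, each event $e$ being equipped with a consistent set $[e]$ of facts. We apply the words ``touches'' and ``contains'' to $e$ by way of $[e]$. Two distinct events are \emph{adjacent} if they touch a common block, and the \emph{components} of $\E$ are those of this graph. Two events \emph{conflict} if they contain different facts of one block.

\begin{definition}
A system is \emph{extremal} if any two adjacent events conflict. A set of events is \emph{unavoidable} if every selection contains one of them, and \emph{avoidable} otherwise. A \emph{critical component} is an unavoidable component.
\end{definition}

The next lemma is close to Shearer's analysis of extremal instances \cite{Shearer}; see also \cite{KS,GJL}. We give a direct proof.

\begin{lemma}\label{lem:critical}
Let $\E$ be an extremal system.
\begin{enumerate}
\item The inclusion-minimal unavoidable subsets of $\E$ are exactly its critical components.
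\item For every meet semiring $\K$ and every $w\colon\E\to K$, with $s$ ranging over selections,
\[
\min_s\sum_{e\in\E:\,[e]\subseteq s}w(e)=\sum_{C\text{ critical}}\ \min_{e\in C}w(e).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $U$ be minimal unavoidable. It is non-empty. It is connected, for otherwise it would split into two avoidable parts touching disjoint sets of blocks, and selections avoiding the parts could be combined.

Suppose that some $e\notin U$ is adjacent to an event of $U$. The events of $U$ that are not adjacent to $e$ form a proper subset $U'$, so some selection avoids $U'$. Change this selection on the blocks touched by $e$ so that it contains $e$. It still avoids $U'$. It also avoids $U\setminus U'$, since these events conflict with $e$. This contradiction shows that $U$ is a component. Conversely, a critical component includes a minimal unavoidable set, which is itself a component, so the two coincide.

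(2) Every selection contains an event of each critical component, so the right side is a lower bound for each sum on the left. Now choose any $e_C\in C$ for each critical $C$. By (1), some selection avoids $C\setminus\{e_C\}$, and it must contain $e_C$. The other components are avoidable. Since distinct components touch disjoint sets of blocks, one selection contains the chosen events and no others. Taking the minimum over all choices and using \eqref{eq:distr} gives the reverse inequality.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $e,e'$ belong to a critical component $C$ of an extremal system. There are events $e=e_0,\dots,e_m=e'$ in $C$ and selections $s_i\supseteq[e_i]$ such that $s_i$ and $s_{i+1}$ differ in exactly one block, and both $e_i$ and $e_{i+1}$ touch that block.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:critical}(1), there are selections $s_0$ and $s'$ whose only events from $C$ are $e$ and $e'$, respectively. Suppose that $e_i\neq e'$ is the only event of $C$ in $s_i$. Some fact of $e_i$ is not in $s'$. Obtain $s_{i+1}$ by replacing it with the fact $f\in s'$ from the same block. An event of $C$ contained in $s_{i+1}$ is not $e_i$, so it is not contained in $s_i$, so it contains $f$. There is at least one such event because $C$ is unavoidable, and at most one by extremality. Call it $e_{i+1}$. Each step reduces the number of blocks on which the selection differs from $s'$, so the process ends at $e'$.
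\end{proof}

It remains to recognize critical components using only connectivity. Let $\Gamma$ be a consistent set of facts. An event $e$ is \emph{$\Gamma$-live} if $[e]\cup\Gamma$ is consistent. A \emph{$\Gamma$-path} is a non-empty sequence of $\Gamma$-live events in which consecutive events are equal or touch a common block that $\Gamma$ does not touch. A $\Gamma$-path is also a $\Gamma'$-path for every $\Gamma'\subseteq\Gamma$. Live events agree with $\Gamma$ wherever it is defined, so in an extremal system:
\begin{equation}\label{eq:live}
\text{adjacent $\Gamma$-live events conflict in a block that $\Gamma$ does not touch.}
\end{equation}

\begin{definition}
Let $f_1,\dots,f_n$, with $n\geq1$, be facts from distinct blocks $b_1,\dots,b_n$, each touched by some event of a component $C$. Put $\Gamma_i=\{f_1,\dots,f_i\}$. The sequence is a \emph{trail} in $C$ if, for $1\le i<n$, some $\Gamma_i$-path leads from an event containing $f_i$ to an event touching $b_{i+1}$. A trail is a \emph{dead end} if no $\Gamma_n$-live event contains $f_n$.
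\end{definition}

\begin{lemma}\label{lem:deadend}
Let $\E$ be an extremal system whose events have at most $k$ facts. A component $C$ is avoidable if and only if it has a dead end of length at most $k^2$.
\end{lemma}

\begin{proof}
First assume that $C$ is critical, and let $f_1,\dots,f_n$ be a trail. We show that it is not a dead end. Let $\E_i$ be the system on the blocks not touched by $\Gamma_i$ whose events are the $\Gamma_i$-live events $e$, equipped with the sets $[e]\setminus\Gamma_i$. It is extremal by \eqref{eq:live}. Let $L_i$ be the set of $\Gamma_i$-live events of $\E$ that contain $f_i$. Starting from $C_0=C$, we show by induction that, for $1\le i\le n$, the set $L_i$ is non-empty and lies in a critical component $C_i$ of $\E_i$.

Some event of $C_{i-1}$ touches $b_i$. For $i=1$ this is part of the definition of a trail. For $i>1$ it holds because a $\Gamma_{i-1}$-path starting in $L_{i-1}$ stays in $C_{i-1}$. Adding $f_i$ to a selection of $\E_i$ gives a selection of $\E_{i-1}$, so the $\Gamma_i$-live events of $C_{i-1}$ are unavoidable in $\E_i$. Let $C_i$ be a minimal unavoidable subset of them. By Lemma~\ref{lem:critical}, it is a critical component of $\E_i$. If it were disjoint from $L_i$, none of its events would touch $b_i$. It would then be a proper subset of $C_{i-1}$ that is unavoidable in $\E_{i-1}$, contrary to Lemma~\ref{lem:critical}. So $C_i$ meets $L_i$. By \eqref{eq:live}, the events of $L_i$ are pairwise adjacent in $\E_i$, whence $L_i\subseteq C_i$. This completes the induction, and in particular $L_n\neq\emptyset$.

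Now assume that a selection $s$ avoids $C$. We obtain a short dead end in four steps.

\emph{Step 1: there is a dead end.} The events of $C$ have non-empty sets of facts, so we can start with a fact $f_1\in s$ from a block touched by $C$. Suppose that a trail $f_1,\dots,f_i$ of facts of $s$ is not a dead end. Then some $\Gamma_i$-live event $e$ contains $f_i$. This event belongs to $C$, so it has a fact outside $s$, and the block of that fact is not touched by $\Gamma_i$. Append the fact of $s$ in this block, using the path that consists of $e$ alone. There are finitely many blocks, so we reach a dead end.

\emph{Step 2: a longest dead end touches every block touched by $C$.} Let $f_1,\dots,f_n$ be a longest dead end; its facts need not lie in $s$. Suppose that it misses a block $b$ touched by $C$. Call $j\in\{1,\dots,n-1\}$ \emph{good} if some $\Gamma_j$-path leads from an event containing $f_j$ to an event touching $b$. Let $i$ be the largest good index, or $0$ if there is none.

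There is a $\Gamma_i$-path from an event touching $b$ to an event touching $b_{i+1}$. For $i=0$ this follows from the connectedness of $C$. For $i>0$ we have $\Gamma_i$-paths to both blocks from events containing $f_i$, and \eqref{eq:live} allows us to join them. Take a shortest such path $\pi$. Only its first event touches $b$; let $f$ be the fact of that event in $b$.

Insert $f$ immediately before $f_{i+1}$. The paths for the indices $j<i$ are unaffected. If $i>0$, the path required from $f_i$ exists because $i$ is good. The path $\pi$ is a $(\Gamma_i\cup\{f\})$-path and serves for $f$. For $i<j<n$, no event on the old path from $f_j$ touches $b$, since $j$ is not good, so that path is a $(\Gamma_j\cup\{f\})$-path. Finally, adding $f$ creates no new live events. We have obtained a longer dead end, a contradiction.

\emph{Step 3: every non-empty subsequence of a trail is a trail.} It suffices to delete one fact $f_j$. Paths remain valid when $\Gamma$ shrinks, so the only issue is the path from $f_{j-1}$ to $b_{j+1}$ when $1<j<n$. Concatenate the paths for the indices $j-1$ and $j$. The two events at the junction touch $b_j$, which $\Gamma_{j-1}$ does not touch, so the result is a $\Gamma_{j-1}$-path.

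\emph{Step 4: a short subsequence is a dead end.} We apply the classical argument that bounds decision-tree depth by certificate size \cite{BI} to the dead end of Step~2. Let $\Delta_0=\{f_n\}$. As long as some $\Delta_j$-live event $e$ contains $f_n$, obtain $\Delta_{j+1}$ from $\Delta_j$ by adding the facts of $\Gamma_n$ in all blocks touched by $e$. These facts exist by Step~2, and at most $k-1$ of them are new. Since $e$ is not $\Gamma_n$-live, it is not $\Delta_{j+1}$-live. By \eqref{eq:live}, every $\Delta_{j+1}$-live event containing $f_n$ shares with $e$ a block not touched by $\Delta_j$, and therefore contains a new fact.

Inductively, every $\Delta_j$-live event containing $f_n$ has at least $j+1$ facts in $\Delta_j$. It also has a fact outside $\Gamma_n$, so $j+2\le k$. The process thus stops at some $j\le k-1$, with $|\Delta_j|\le1+(k-1)^2\le k^2$. By Step~3, the subsequence formed by $\Delta_j$ is a trail. It ends with $f_n$ and is a dead end.
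\end{proof}

\subsection{Strong cycles and semiring rewriting of consistent answers}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\K$ be a meet semiring, and let $q$ be a self-join-free conjunctive query with one key per relation.
\begin{enumerate}
\item $\mCA_\K(q)$ is $\LC$-rewritable if and only if the attack graph of $q$ has no strong cycle.
\item $\mCA_\K(q)$ is $\LK$-rewritable if and only if the attack graph of $q$ is acyclic.
\end{enumerate}
In each case, when a rewriting exists, one can compute from $q$ a single formula that is a rewriting over every meet semiring.
\end{theorem}

For naturally ordered positive semirings, part (2) is the main theorem of \cite{KPVW}. We begin with the necessity of the two conditions.

\begin{proposition}\label{prop:lower}
Let $\K$ and $q$ be as in Theorem~\ref{thm:main}. If the attack graph has a cycle, then $\mCA_\K(q)$ is not $\LK$-rewritable. If it has a strong cycle, then $\mCA_\K(q)$ is not $\LC$-rewritable.
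\end{proposition}

\begin{proof}
When all facts have annotation $1$, the consistent answer is non-zero exactly when all repairs satisfy $q$ in the ordinary sense. The first statement therefore follows from Proposition~\ref{prop:flat} and Theorem~\ref{thm:KW}(1), with constants substituted for the free variables.

For the second, Theorem~\ref{thm:KW}(2) gives atoms $F,G$ that attack each other and satisfy $\key(G)\not\subseteq X$, where $X=\cl_{\Sigma_q}(\key(F))\supseteq F^+$. We use the three-coordinate encoding of \cite{KW17}. Let $V$ be a finite set of at least two \emph{vertices} and $M$ a non-empty finite set of \emph{colors}. A \emph{triple} is $\tau=(u,c,d)$, where $d$ is a two-element subset of $V$, $u\in d$, and $c\in M$. For a bound variable $x$, obtain $\theta_\tau(x)$ from $\tau$ by replacing
\[
u\text{ with $*$ if }x\in G^+,\qquad c\text{ with $*$ if }x\in F^+,\qquad d\text{ with $*$ if }x\in X.
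\]
Assign $(*,*,*)$ to each free variable. The database $\DB(V,M)$ has the facts $\theta_\tau(H)$, for all triples $\tau$ and atoms $H$, each with annotation $1$.

For $H\notin\{F,G\}$, the sets $G^+,F^+,X$ are closed under $\Sigma_H$. Any coordinate visible in $\theta_\tau(H)$ is thus visible in its key, and all $H$-blocks are singletons.

The two attacks imply $\var(F)\not\subseteq F^+$, $\var(G)\not\subseteq G^+$, and $\var(F)\not\subseteq G^+$. As $G^+$ is closed under $\Sigma_F$, we also have $\key(F)\not\subseteq G^+$. Moreover, $\key(F)\subseteq F^+$ and $\var(F)\subseteq X$. Hence $\theta_\tau(F)$ records exactly $(u,c)$, and its key records exactly $u$. Similarly, since $\key(G)\subseteq G^+$ and $\key(G)\not\subseteq X$, the fact $\theta_\tau(G)$ records all of $\tau$, and its key records exactly $(c,d)$. A repair is therefore a coloring $\chi\colon V\to M$ together with a choice $\pi(c,d)\in d$ for each $c$ and $d$.

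Such a repair satisfies $q$ if and only if $\chi(\pi(c,d))=c$ for some $c,d$. Indeed, in that case $\theta_\tau$ with $\tau=(\pi(c,d),c,d)$ maps $q$ into the repair. Conversely, let $\theta$ map $q$ into the repair, and choose triples $\tau_H$ with $\theta(H)=\theta_{\tau_H}(H)$. Along a witness for the attack from $F$ to $G$, these triples have the same color. Along a witness from $G$ to $F$, they have the same first coordinate. Thus $\tau_G=(u,c,d)$ satisfies $\pi(c,d)=u$ and $\chi(u)=c$. It follows that some repair falsifies $q$ exactly when some $\chi$ is injective, that is, when $|V|\le|M|$.

Suppose that a rewriting exists. Transitive closure is expressible in infinitary logic with finitely many variables \cite{Libkin}. By Proposition~\ref{prop:flat}, there is then a number $p$ such that the $p$-pebble game separates the databases with consistent answer $0$ from the others, among those just constructed. Take $|M|=|V_1|=2p+2$ and $|V_2|=2p+3$. We show that Duplicator wins this game on $\DB(V_1,M)$ and $\DB(V_2,M)$, which is a contradiction.

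Let $\iota$ be a partial injection from $V_1$ to $V_2$ defined on at most $2p$ vertices. Renaming by $\iota$ is a partial isomorphism on the data values that mention only vertices in its domain. The reason is that each value or fact of either database comes from one triple, a triple mentions two vertices, and $\iota$ or its inverse extends injectively to these two. Duplicator maintains such an $\iota$ on the vertices mentioned by pebbled values. She restricts it when a pebble is lifted and extends it by at most two vertices when the pebble is placed. The value $(*,*,*)$ of the free variables is always mapped to itself.
\end{proof}

To construct rewritings, we successively replace atoms by formulas that are evaluated on the unrepaired database. The following definition describes the intermediate objects.

\begin{definition}
A \emph{factor} $H$ consists of a set $\var(H)$ of bound variables of $q$, a formula $\varphi_H$ whose free variables are in $\var(H)$ or free in $q$, and a set $\Sigma_H$ of functional dependencies over $\var(H)$. We require that, for all $\DB,\alpha$, the valuations of $\var(H)$ on which $\varphi_H$ is non-zero satisfy $\Sigma_H$. A \emph{mixed query} $Q$ is a finite collection of \emph{members}, which are distinct atoms of $q$ and factors.
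\end{definition}

Fix $\DB$ and $\alpha$. For a member $H$ and a valuation $\theta$, let $H^\DB(\theta)$ be the value of the atom or formula on $\DB$. For a repair $r$, let $H^r(\theta)=0$ if $H$ is an atom and $\theta(H)\notin r$, and let $H^r(\theta)=H^\DB(\theta)$ otherwise. Define
\[
Q(r)=\sum_{\theta\colon\var(Q)\to D}\ \prod_{H\in Q}H^r(\theta),\qquad \mu(Q)=\min_rQ(r).
\]
Thus $\mu(q)=\mCA_\K(q,\DB,\alpha)$. Since repairs satisfy the keys, for every member $H$ and repair $r$,
\begin{equation}\label{eq:fd}
\text{the valuations $\theta$ with $H^r(\theta)\neq0$ satisfy $\Sigma_H$.}
\end{equation}

Definition~\ref{def:attack} applies to $Q$: closures use the dependencies of factors as well as atoms, $H$ ranges over all members, and the vertices of the attack graph are the atoms only. For an atom $F$, put $F^*=F^+\cup\Att(F)$. Then:
\begin{itemize}
\item[(A)] If $H=F$ or $\var(H)$ meets $\Att(F)$, then $\var(H)\subseteq F^*$.
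\item[(B)] $F^*$ is closed under $\Sigma_Q$.
\end{itemize}
Property (A) is immediate from the definition. For (B), take $U\to U'$ in $\Sigma_H$ with $U\subseteq F^*$. If $H=F$ or $U$ meets $\Att(F)$, apply (A). Otherwise $H\neq F$ and $U\subseteq F^+$, so $U'\subseteq F^+$.

For the next four lemmas, let $Q$ have at least one atom and no strong cycle. Let $\Sc$ be a strongly connected component of its attack graph that has no outgoing edge. Every edge within $\Sc$ lies on a cycle and is weak, so $X=\cl_{\Sigma_Q}(\key(F))$ is the same for all $F\in\Sc$. Put
\[
A=\bigcup_{F\in\Sc}\Att(F),\qquad P=\Sc\cup\{H\in Q:\var(H)\cap A\neq\emptyset\},\qquad Z=\var(P)\setminus A.
\]
The atoms in $P$ are exactly those of $\Sc$. The set $\var(P)$ is the disjoint union of $Z$ and $A$, and no member outside $P$ has a variable in $A$.

\begin{lemma}\label{lem:boundary}
$Z\subseteq F^+\subseteq X$ for every $F\in\Sc$.
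\end{lemma}

\begin{proof}
The second inclusion is clear. Let $z\in Z$. By (A), $z\in G^*$ for some $G\in\Sc$. As $z\notin A$, we get $z\in G^+\subseteq X$. By (B), $X\subseteq F^*$. Using $z\notin A$ again, we get $z\in F^+$.
\end{proof}

Write a repair as $s\cup t$, where $s$ is a selection from the blocks of the relations in $\Sc$ and $t$ is a selection from the other blocks. The members of $P$ depend only on $s$, and the other members only on $t$. For a valuation $\zeta$ of $Z$, define
\[
h(\zeta,s)=\sum_{\substack{\theta\colon\var(P)\to D\\ \theta|_Z=\zeta}}\ \prod_{H\in P}H^s(\theta),\qquad W(\zeta)=\min_s h(\zeta,s).
\]
Let $\Sigma_W$ consist of the dependencies $U\to Z\cap\cl_{\Sigma_P}(U)$ for $U\subseteq Z$.

We describe $h$ by a system of events. Let $Y=Z\cup\var(\Sc)$, so that $Y\subseteq X$. For a valuation $e$ of $Y$, put
\[
\omega(e)=\sum_{\substack{\theta\colon\var(P)\to D\\ \theta|_Y=e}}\ \prod_{H\in P}H^\DB(\theta),\qquad [e]=\{e(F):F\in\Sc\}.
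\]
Let $\E_\zeta$ be the set of those $e$ with $e|_Z=\zeta$ and $\omega(e)\neq0$. Each such $e$ has an extension $\theta$ with $H^\DB(\theta)\neq0$ for all $H\in P$. In particular $[e]$ consists of facts, and it is consistent because $q$ has no self-joins. Thus $\E_\zeta$ is a system on the blocks of the relations in $\Sc$, and
\begin{equation}\label{eq:h}
h(\zeta,s)=\sum_{e\in\E_\zeta:\,[e]\subseteq s}\omega(e).
\end{equation}

\begin{lemma}\label{lem:factor}
Each system $\E_\zeta$ is extremal, and
\begin{equation}\label{eq:W}
W(\zeta)=\sum_{C\text{ critical in }\E_\zeta}\ \min_{e\in C}\omega(e).
\end{equation}
The function $W$ is defined by an $\LC$-formula that is computable from $Q$ and $\Sc$ and that forms a factor with variables $Z$ and dependencies $\Sigma_W$. If $|\Sc|=1$ and all factors of $Q$ are in $\LK$, then this formula is in $\LK$.
\end{lemma}

\begin{proof}
Let $F\in\Sc$ and $N=\cl_{\Sigma_P}(Z\cup\key(F))$. The set $N\cup(\var(Q)\setminus A)$ meets $\var(P)$ in $N$ and contains all variables of the other members, so it is closed under $\Sigma_Q$. It therefore includes $X$, and hence $Y\subseteq N$.

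Suppose that $e,e'\in\E_\zeta$ touch a common $F$-block and do not conflict. Some selection $s$ contains both. They extend to valuations on which $H^s$ is non-zero for all $H\in P$, and these extensions agree on $Z\cup\key(F)$. By \eqref{eq:fd} they agree on $N$, so $e=e'$. This proves extremality, and \eqref{eq:W} follows from \eqref{eq:h} and Lemma~\ref{lem:critical}(2).

To verify the dependencies, fix a selection $s$. If $W(\zeta)\neq0$, then $h(\zeta,s)\ne0$, so $\zeta$ extends to a valuation on which $H^s$ is non-zero for all $H\in P$. By \eqref{eq:fd}, these extensions together satisfy $\Sigma_P$, so their restrictions to $Z$ satisfy $\Sigma_W$.

It remains to write the formula. Let $\vec y$ list $Y\setminus Z$, and treat the variables of $Z$ as parameters. The function $\omega$ is defined by an existentially quantified conjunction of the members of $P$. The test $\Supp(\omega)$ says that $\vec y$ is an event.

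If $\Sc=\{F\}$, then $\key(F)\subseteq Z$, since $\key(F)$ is disjoint from $A=\Att(F)$. So all events of $\E_\zeta$ are single facts of one block. If there are any events, they form one component, and it is critical exactly when every fact of that block equals $e(F)$ for some $e\in\E_\zeta$. This first-order condition is expressed by a test $\kappa$. By \eqref{eq:W}, the function $W$ is defined by $\kappa\wedge\nabla_{\Supp(\omega)}\vec y.\,\omega$.

If $k=|\Sc|\ge2$, then some variable of $\var(\Sc)$ lies in $A$, so $\vec y$ is non-empty. Let the test $\varepsilon(\vec y,\vec y\,')$ say that both tuples are events and that they agree on $\key(F)$ for some $F\in\Sc$. The components of $G_\varepsilon$ are those of $\E_\zeta$, together with isolated tuples on which $\omega=0$.

There is a test $\kappa(\vec y)$ saying that $\vec y$ is an event whose component has no dead end of length at most $k^2$. To express the existence of such a dead end, take a finite disjunction over its length and the relation symbols of its facts, and quantify existentially over their entries. It is first-order to say that these are facts from distinct blocks, and that an event touches $b_i$, contains $f_i$, or is $\Gamma_i$-live. The condition that $b_i$ is touched by the component of $\vec y$ uses $\Conn$ on $\varepsilon$. Each required $\Gamma_i$-path is expressed by quantifying over its two $\Gamma_i$-live ends and applying $\Conn$ to the relation ``both are $\Gamma_i$-live events, and they touch a common block other than $b_1,\dots,b_i$.'' By Lemma~\ref{lem:deadend}, $\kappa$ holds exactly on the events of critical components. Hence $\Comp_{\vec y,\vec y\,'}(\varepsilon;\kappa\wedge\omega)$ defines $W$.
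\end{proof}

Let $Q'$ be obtained from $Q$ by replacing all members of $P$ with the single factor $W$. Then $\var(Q')=\var(Q)\setminus A$. Different valuations $\zeta$ may use the same blocks, so we must justify minimizing separately for each of them.

\begin{lemma}\label{lem:exchange}
$\mu(Q')=\mu(Q)$.
\end{lemma}

\begin{proof}
Fix $t$, and put
\[
g(\zeta)=\sum_{\substack{\theta\colon\var(Q')\to D\\ \theta|_Z=\zeta}}\ \prod_{H\in Q\setminus P}H^t(\theta).
\]
By distributivity, $Q(s\cup t)=\sum_\zeta g(\zeta)\times h(\zeta,s)$ and $Q'(s\cup t)=\sum_\zeta g(\zeta)\times W(\zeta)$. It suffices to prove that the minimum of the first expression over $s$ equals the second.

Let $\E$ be the union of the systems $\E_\zeta$ with $g(\zeta)\ne0$. For $e\in\E$, combine a non-zero term of $\omega(e)$ with a non-zero term of $g(e|_Z)$. This extends $e$ to a valuation $\hat e$ of $\var(Q)$ such that $H^{s\cup t}(\hat e)\neq0$ for every $H\in Q$ and every selection $s\supseteq[e]$.

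The system $\E$ is extremal. Indeed, if $e,e'\in\E$ touch a common $F$-block and do not conflict, then one selection contains both. The valuations $\hat e,\hat e'$ agree on $\key(F)$, so by \eqref{eq:fd} they agree on $X\supseteq Y$, and $e=e'$.

Next, all events in a critical component of $\E$ have the same restriction to $Z$. It is enough to check this for consecutive events $e_i,e_{i+1}$ of a sequence given by Lemma~\ref{lem:walk}. Their selections $s_i,s_{i+1}$ differ in one block, say an $F$-block, which both events touch. Thus $\hat e_i$ and $\hat e_{i+1}$ agree on $\key(F)$, and for each member $H\neq F$ the function $H^{s_i\cup t}=H^{s_{i+1}\cup t}$ is non-zero on both. By \eqref{eq:fd} they agree on $F^+$, which includes $Z$ by Lemma~\ref{lem:boundary}.

Whether a set of events is minimal unavoidable does not depend on which other events are present. By Lemma~\ref{lem:critical}(1), the critical components of $\E$ are therefore exactly the critical components of the systems $\E_\zeta$ with $g(\zeta)\neq0$. Apply Lemma~\ref{lem:critical}(2) to $\E$ with the weights $g(e|_Z)\times\omega(e)$. Together with \eqref{eq:h}, \eqref{eq:distr}, and \eqref{eq:W}, this gives
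\[
\min_sQ(s\cup t)=\sum_{\zeta:\,g(\zeta)\neq0}\ \sum_{C\text{ critical in }\E_\zeta}\ \min_{e\in C}\bigl(g(\zeta)\times\omega(e)\bigr)=\sum_\zeta g(\zeta)\times W(\zeta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:preserve}
The attack graph of $Q'$ is a subgraph of that of $Q$, and it has no strong cycle.
\end{lemma}

\begin{proof}
We first compare closures. For $\Lambda\subseteq\Sigma_{Q\setminus P}$ and $U\subseteq\var(Q')$, we claim that
\begin{equation}\label{eq:closure}
\cl_{\Lambda\cup\Sigma_W}(U)=\cl_{\Lambda\cup\Sigma_P}(U)\setminus A.
\end{equation}
The inclusion $\subseteq$ holds because $\Sigma_P$ implies $\Sigma_W$. For the converse, let $U_1$ be the left side and $U_2=\cl_{\Sigma_P}(U_1\cap Z)$. The definition of $\Sigma_W$ gives $U_2\cap Z\subseteq U_1$. Hence $(U_1\cup U_2)\setminus A=U_1$ and $(U_1\cup U_2)\cap\var(P)=U_2$. So $U_1\cup U_2$ is closed under both $\Lambda$ and $\Sigma_P$, which proves \eqref{eq:closure}.

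Let $G$ be an atom of $Q'$. The symbols $G^+$, $\Att(G)$, and $G^*$ continue to refer to $Q$. By \eqref{eq:closure}, the counterpart of $G^+$ in $Q'$ is $G^+\setminus A$. Thus $\Att(G)$ obeys the rules that generate the attacked variables of $G$ in $Q'$, except possibly the rule for the new member $W$. For that rule, we must show that $Z\subseteq G^*$ whenever $Z$ meets $\Att(G)$. Assume that it does. By (B) and $Z\subseteq X$, it suffices to find an atom of $\Sc$ whose key variables lie in $G^*$.

\emph{Case 1: $G^+$ meets $A$.} Derive $G^+$ from $\key(G)$, which is disjoint from $A$, by applying one dependency at a time. Consider the first dependency $U\to U'$ that produces some $a\in A$. Then $U\subseteq G^+\setminus A$. Let the dependency belong to $\Sigma_H$, and let $a\in\Att(F)$ with $F\in\Sc$. By (A), $U\subseteq F^*\setminus A\subseteq F^+$. If $H\neq F$, this would give $a\in F^+$, which is impossible. So $H=F$ and $\key(F)=U\subseteq G^+$.

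\emph{Case 2: $G^+$ is disjoint from $A$.} Some $H\in P$ has a variable in $\Att(G)$. If $H\in\Sc$, then (A) finishes the argument. Otherwise there is a witness from some $F\in\Sc$ to $H$. Its shared variables lie in $A$, hence outside $G^+$. Following it backwards from $H$, we find that $\var(F)$ meets $\Att(G)$. By (A), $\key(F)\subseteq G^*$.

Every attack in $Q'$ is therefore an attack in $Q$. By \eqref{eq:closure} with $\Lambda=\Sigma_{Q\setminus P}$, it is weak in $Q'$ exactly when it is weak in $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Proposition~\ref{prop:lower}. Suppose that $q$ has no strong cycle. Start with $Q=q$, and replace $Q$ by $Q'$ as long as an atom remains. By Lemmas~\ref{lem:factor} and~\ref{lem:preserve}, each step yields a mixed query with fewer atoms and no strong cycle. By Lemma~\ref{lem:exchange}, it preserves $\mu$ for all $\DB,\alpha$. The final mixed query $Q$ has only factors, so its value does not depend on the repair. If $\vec v$ lists its variables, then $\exists\vec v\,\bigwedge_{H\in Q}\varphi_H$ is a rewriting of $\mCA_\K(q)$.

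If the attack graph of $q$ is acyclic, then by Lemma~\ref{lem:preserve} so are all later ones. Every $\Sc$ is then a singleton, and the rewriting is in $\LK$. All steps are effective and none depends on $\K$.
\end{proof}

\begin{example}
In $\exists x\exists y\exists z\,(R(x;y)\wedge S(y;x)\wedge T(y;z))$, the atoms $R$ and $S$ form a weak cycle, and $R$ attacks $T$. The first step has $\Sc=\{T\}$ and $Z=\{y\}$. It produces the factor $W(y)$ that returns the minimum annotation in the $T$-block of $y$, or $0$ if there is no such block. The second step has $\Sc=\{R,S\}$ and $Z=\emptyset$. It produces \eqref{eq:cycle} for the graph whose edges are the pairs $(a,b)$ of non-zero weight $R^\DB(a,b)\times S^\DB(b,a)\times W(b)$.
\end{example}

\section{From rewritability to logarithmic space}\label{sec:logspace}

We now turn to data complexity. Integers are written in binary, and rationals as fractions that need not be in lowest terms.

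\begin{corollary}\label{cor:logspace}
Let $\K$ be the bag semiring, or the tropical, Viterbi, or fuzzy semiring with facts annotated by rationals. Let $q$ be an sjfCQ with one key per relation.
\begin{enumerate}
\item If the attack graph of $q$ has no strong cycle, then $\mCA_\K(q,\DB,\alpha)$ is computable in logarithmic space.
\item Given $\DB$, $\alpha$, and a value $c$, deciding whether $\mCA_\K(q,\DB,\alpha)\le c$ in the order of $\K$ is $\mathsf L$-complete if there is a cycle but no strong cycle, and $\mathsf{NP}$-complete if there is a strong cycle.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) We show by induction that the table of values of a fixed $\LC$-formula, over all assignments to its free variables, is computable in logarithmic space. Such functions are closed under composition, so it suffices to treat one formation rule at a time. Comparison of integers, multiplication of two integers, and addition of polynomially many integers are in logarithmic space. This covers the rules of $\LK$, because in the last three semirings a sum just selects a numerical minimum or maximum. Undirected connectivity is in $\mathsf L$ by Reingold's theorem \cite{Reingold}, which covers $\Conn$. For $\Comp$, sum over the tuples that are lexicographically first in their components, and for each one take the minimum over the tuples connected to it. Now apply Theorem~\ref{thm:main}.

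(2) Membership in $\mathsf L$ follows from (1), and membership in $\mathsf{NP}$ by guessing a repair. If every fact is annotated with the unit of $\K$ and $c$ is the zero of $\K$, the problem is the complement of $\Cons(q)$. Hardness thus follows from Theorem~\ref{thm:KW}.
\end{proof}

For the bag semiring, it is shown in \cite{KPVW} that even approximating the consistent answer is $\mathsf L$-hard when there is a cycle. By Corollary~\ref{cor:logspace}, that bound is tight when all cycles are weak.

Amezian El Khalfioui and Wijsen \cite{AW24} consider queries $\mathrm{SUM}(u)\leftarrow q$. Here $q$ is a closed sjfCQ, possibly with constants, and $u$ is a non-negative rational or a variable of $q$ ranging over such numbers. The query adds up $u$ over all valuations that map the atoms of $q$ into the database; COUNT is the case $u=1$. The \emph{greatest-lower-bound problem} asks for a special value $\bot$ if some repair falsifies $q$, and otherwise for the least result on a repair.

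\begin{corollary}
With one key per relation, the greatest-lower-bound problem for $\mathrm{SUM}(u)\leftarrow q$ over non-negative rationals is solvable in polynomial time whenever the attack graph of the sjfCQ $q$ has no strong cycle.
\end{corollary}

\begin{proof}
Adjoin to $\mathbb Q_{\ge0}$ a least element $\bot$, with $\bot+a=a$ and $\bot\times a=\bot$. This is a meet semiring whose zero is $\bot$, so the number $0$ may annotate a fact. If $u$ is a variable, choose an atom containing it, and annotate each fact of that relation with its entry at a fixed position of $u$. If $u$ is a number, annotate the facts of one relation of $q$ with $u$. Annotate all other facts with $1$. Replace constants by free variables, answering $\bot$ if one of them is missing from the active domain. The required value is now the consistent answer. Evaluate its rewriting table by table. Each of the constantly many steps takes time polynomial in the size of the database and the preceding tables.
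\end{proof}

As noted in \cite{AW24}, solving the greatest-lower-bound problem also solves $\Cons(q)$. Unless $\mathsf P=\mathsf{NP}$, the condition in the corollary is therefore necessary as well.

\section{Directions for future research}

Theorem~\ref{thm:main} carries the three cases of the Boolean trichotomy over to every meet semiring. It leaves several questions open.

First, the provenance polynomials $\mathbb N[x,y]$ with the coefficientwise order do not form a meet semiring: $(x+y)\times\min(x,y)=0$, whereas $\min(x^2+xy,\,xy+y^2)=xy$. Our argument does not classify consistent answers over this semiring.

Second, the lemmas of Section~\ref{sec:extremal} make no reference to queries. They may apply to queries with self-joins whose matches form extremal systems. The elimination in Section~\ref{sec:main}, however, relies on the absence of self-joins.

Finally, one can ask for the maximum over repairs instead of the minimum. Rewritings of least upper bounds for aggregation queries are studied in \cite{AW26}. For $\qcycle$ over the bag semiring, the maximum is the weight of a heaviest matching in the graph of Section~\ref{sec:cycle}. A polynomial-time classification of maxima must therefore accommodate weighted bipartite matching.

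\end{document}
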